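\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\prob}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\E}{\mathbf{E}}
\newcommand{\diag}[1]{\mathbf{diag}\left[#1\right]}
\newcommand{\bdiag}[1]{\mathbf{bdiag}\left[#1\right]}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}

\title{How Many Higher-Order Learning Dynamics Does It Take\\ to Learn Mixed-Strategy Nash Equilibria?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
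\maketitle

\begin{abstract}
We study how much must be known about a finite game in order to choose learning dynamics that lead to its mixed-strategy Nash Equilibrium (NE). Toonsi and Shamma showed that every regular completely mixed NE is locally exponentially stable under higher-order payoff-based dynamics tuned to the game, and that certain pairs of games cannot share the same dynamics. We determine how many different dynamics are needed. For $n$ players with $k$ actions each, the shortest list of dynamics that learns all polynomially conditioned completely mixed NE has length $\exp(n\sqrt{k})$, up to logarithmic factors in the exponent. Equivalently, about $\sqrt{k}$ bits of advice per player are necessary and sufficient. The upper bound is attained by higher-order replicator dynamics. The lower bound holds for nonlinear, heterogeneous dynamics of any order. It follows from a strong form of non-universality: in a rotation-invariant model of random $k\times k$ games, even the best dynamics learn the equilibrium with probability only $\exp(-k^{1/2+o(1)})$. We obtain both bounds by showing that simultaneous learning is equivalent to steering a subspace past the payoff graphs of the games. The main step is an estimate, uniform over all paths, of the probability that a moving subspace avoids a random one.
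\end{abstract}

\section{Introduction}

A central question of learning in games is whether players who react only to their own payoffs can arrive at a Nash Equilibrium (NE). Hart and Mas-Colell \cite{HMC} gave a negative answer for uncoupled dynamics whose state is the strategy profile. Reference \cite{SA} overcame their counterexample by giving the players auxiliary states, that is, by using \emph{higher-order} dynamics.

Toonsi and Shamma \cite{TS23,TS25} developed this idea into a general theory by relating learning to decentralized feedback stabilization. Reference \cite{TS25} proves two complementary results. First, every regular completely mixed NE is locally exponentially stable under some higher-order replicator dynamics. Second, there are pairs of games for which no higher-order dynamics work in both, because two Jacobian determinants have opposite signs.

These results leave a wide gap. The stabilizing dynamics are uncoupled while they run, but their parameters are chosen using the payoff Jacobian of the entire game. The obstruction, on the other hand, involves a single sign. It is conceivable that a handful of dynamics would cover all well-conditioned games, or that one would succeed on half of them. It is also conceivable that the parameters must encode much of the game. How far higher-order learning explains mixed-strategy NE depends on where the truth lies.

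We measure this by the length $\mathcal{L}(n,k,\kappa)$ of the shortest list of learning dynamics such that every completely mixed NE with conditioning at most $\kappa$, in every game with $n$ players and $k$ actions each, is learned by some member of the list. Precise definitions are in Sections~\ref{sec:prelim} and~\ref{sec:rules}. The quantity $\log_2\mathcal{L}$ is the number of bits that an informed party must announce before learning starts. Our main result is that there are absolute constants $c,C>0$ with
\begin{equation}\label{eq:main}
c\,\frac{n\sqrt{k}}{\log^7 k}\ \le\ \log\mathcal{L}(n,k,\kappa)\ \le\ C\,n\sqrt{k}\,\log^2(n\kappa)
\qquad\text{for all } n,k\ge2,\ \kappa\ge k^4.
\end{equation}
Thus, no number of auxiliary states can substitute for information about the game. Yet in games with many actions, the required information is far less than one bit per action, although the payoff Jacobian has about $n^2k^2$ entries.

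Earlier limitations on higher-order learning are qualitative. Reference \cite{TS23} defeats any given linear higher-order gradient play by rescaling one player's payoffs. Reference \cite{AGS} shows that a positive real eigenvalue defeats every replicator dynamics augmented by a stable, strictly proper scalar filter. References \cite{MPPS,SFJP} give topological barriers to global convergence that arise from the shape of the equilibrium set. The communication bounds of \cite{HM} concern a different resource, namely bits exchanged during play.

In control theory, finite lists of controllers appear in multiple-model adaptive control \cite{ABD} and, for static gains, in M\aa rtensson's unmixing problem \cite{Mar}. The classical construction of \cite{FF} stabilizes a matrix by choosing a sign and a time scale for each coordinate. Testing stabilizability on the positive real axis goes back to \cite{YBL}. For three or more general plants, such tests are not sufficient \cite{BGMR}. We show that they are sufficient for games, because the map from strategies to payoffs has no memory.

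The square root in \eqref{eq:main} has a counterpart in random matrix theory. A real Gaussian matrix, or pencil, of size $k$ has on the order of $\sqrt{k}$ real eigenvalues on average \cite{EKS}. A Gaussian matrix of even size has none with probability $\exp(-\Theta(\sqrt{k}))$ \cite{KPTTZ}; see \cite{For} for pencils. In our setting, these results concern one particular straight path, and they rest on exact formulas. General learning dynamics correspond to arbitrary matrix-valued paths, which call for a different argument.

The paper makes the following contributions:
\begin{itemize}
\item Reducing simultaneous learning, by dynamics of any order, to the existence of a real path (Theorem~\ref{thm:criterion}).
\item Constructing a list of higher-order replicator dynamics that attains the upper bound in \eqref{eq:main} (Theorem~\ref{thm:upper}).
\item Showing that the best dynamics of any order learn a fraction $\exp(-k^{1/2+o(1)})$ of a rotation-invariant ensemble of two-player games (Theorem~\ref{thm:random}).
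\item Establishing the lower bound in \eqref{eq:main} (Theorem~\ref{thm:lower}).
\end{itemize}
Learning here means local exponential stability under smooth, autonomous, payoff-based dynamics, as in the two results of \cite{TS25} described above. Randomized search procedures such as \cite{FY,GL} are outside this framework.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_F$ for the Frobenius norm. A \emph{Gaussian} vector or matrix has independent standard normal entries. A \emph{stability matrix} has all of its eigenvalues in the open left half-plane.

\subsection{Finite games over mixed strategies}

There are $n\ge2$ players with $k\ge2$ actions each, and we set $d=k-1$. Player $i$ chooses $x_i$ in the probability simplex of $\R^k$ and has expected utility $x_i\tr P_i(x_{-i})$. The multilinear map $P_i$ is the \textbf{payoff vector}. Fix $N\in\R^{k\times d}$ with $\one\tr N=0$ and $N\tr N=I$. An interior profile $x^*$ is a \textbf{completely mixed NE} if $N\tr P_i(x^*_{-i})=0$ for all $i$.

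\subsection{A quantitative regularity assumption}

Near a completely mixed NE, write $x_i=x_i^*+Nw_i$. Let $\cM\in\R^{nd\times nd}$ be the Jacobian at $w=0$ of the reduced payoffs $(N\tr P_i)_i$. Its diagonal $d\times d$ blocks vanish. Following \cite{TS25}, we call $x^*$ \emph{regular} if $\cM$ is non-singular.

\begin{Definition}
A completely mixed NE is \emph{$\kappa$-regular} if $\norm{\cM}\le\kappa$, $\norm{\cM^{-1}}\le\kappa$, and every action has probability at least $1/\kappa$.
\end{Definition}

Every $\cM$ with zero diagonal blocks is the Jacobian of some game. Let $\Gamma(\cM)$ be the polymatrix game with
$$P_i(x_{-i})=\sum_{j\ne i}N\cM_{ij}N\tr x_j.$$
The uniform profile $\bar x$ is a completely mixed NE of $\Gamma(\cM)$, with zero payoff vectors and Jacobian $\cM$.

\section{Payoff-based learning rules and lists of rules}\label{sec:rules}

A \textbf{learning rule} gives each player dynamics
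\begin{equation}\label{eq:rule}
\dot x_i=f_i(x_i,z_i,p_i),\qquad \dot z_i=g_i(x_i,z_i,p_i),
\end{equation}
with $\one\tr f_i=0$, together with a designated rest value $z_i^*(x_i,p_i)$ of the auxiliary state. The dimension of $z_i$ is finite but unrestricted, and players may use different dynamics. In a game, the input is $p_i=P_i(x_{-i})$.

\begin{Definition}\label{def:learn}
Let $x^*$ be a regular completely mixed NE, and put $p_i^*=P_i(x^*_{-i})$ and $z_i^*=z_i^*(x_i^*,p_i^*)$. The rule \emph{learns} $x^*$ if $f_i$ and $g_i$ are continuously differentiable near $(x_i^*,z_i^*,p_i^*)$ and:
\begin{itemize}
\item[a.] The point $(x^*,z^*)$ is stationary, and the Jacobian there, in the coordinates $(w,z)$, is a stability matrix.
\item[b.] In every sufficiently close game, the stationary point that continues $(x^*,z^*)$ has an NE of that game as its strategy component.
\end{itemize}
\end{Definition}

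The continuation in (b) exists by (a) and the implicit function theorem. Condition (b) and the designated rest value correspond to the stationarity and uniqueness requirements of \cite[Assumption~6.2]{TS25}. Without (b), the dynamics $\dot x_i=\bar x_i-x_i$, which ignore payoffs, would learn $\bar x$ in every $\Gamma(\cM)$.

\begin{Definition}
$\mathcal{L}(n,k,\kappa)$ is the smallest number of rules such that every $\kappa$-regular NE of every $n$-player $k$-action game is learned by at least one of them.
\end{Definition}

Our constructions use only the \textbf{higher-order replicator dynamics} of \cite{TS25}:
\begin{subequations}\label{eq:RD}
\begin{align}
\dot x_i&=\left(\diag{x_i}-x_ix_i\tr\right)(p_i+Nu_i), & \dot v_i&=N\tr p_i-v_i,\\
u_i&=G_i\xi_i+H_i(N\tr p_i-v_i), & \dot\xi_i&=E_i\xi_i+F_i(N\tr p_i-v_i).
\end{align}
\end{subequations}
Here $z_i=(v_i,\xi_i)$ has rest value zero. A regular NE persists in nearby games, and every completely mixed NE gives a stationary point $(x^*,0,0)$. Hence (b) follows from (a) for these dynamics. Define
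$$W(x^*)=\bdiag{W_1,\dots,W_n},\qquad W_i=N\tr\left(\diag{x_i^*}-x_i^*(x_i^*)\tr\right)N.$$
The quadratic form of $W_i$ is a variance under $x_i^*$, so the eigenvalues of $W_i$ lie between the smallest entry of $x_i^*$ and $1$. In the coordinates $\omega=W(x^*)^{-1}w$, the strategy equation of \eqref{eq:RD} linearizes to
\begin{equation}\label{eq:linRD}
\dot\omega=y+u,\qquad y=M\omega,\qquad M=\cM W(x^*),
\end{equation}
where $y_i$ is the linearization of $N\tr p_i$.

\section{Simultaneous learning and real paths}\label{sec:paths}

In this section, we replace the search over dynamics of all orders by a search over paths in a fixed finite-dimensional space.

\begin{Definition}
A \emph{response path} is a continuous family $(D(\tau),S(\tau))$, $\tau\in[0,1]$, of pairs of real block diagonal matrices, each with $n$ blocks of size $d\times d$, such that $D(0)=0$ and $S(1)=0$. It \emph{clears} a matrix $M$ if
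$$\det\left(D(\tau)-S(\tau)M\right)\ne0\qquad\text{for all }\tau\in[0,1].$$
\end{Definition}

The equation $D_iw_i=S_iy_i$ relates the strategy deviation of player $i$ to its payoff deviation on one time scale. On the slowest scale the player enforces indifference, $y_i=0$. On the fastest scale it does not move, $w_i=0$.

\begin{Theorem}\label{thm:criterion}
For a non-empty compact set $\mathcal{F}$ of non-singular matrices with zero diagonal blocks, the following are equivalent:
\begin{itemize}
\item[i.] One rule learns $\bar x$ in $\Gamma(\cM)$ for all $\cM\in\mathcal{F}$.
\item[ii.] One response path clears all $\cM\in\mathcal{F}$.
\item[iii.] One rule of the form \eqref{eq:RD} learns $\bar x$ in $\Gamma(\cM)$ for all $\cM\in\mathcal{F}$.
\end{itemize}
Statement (i) implies (ii) even if $\mathcal{F}$ is not compact.
\end{Theorem}

\begin{Example}\label{ex:paths}
Comparing $\tau=0$ with $\tau=1$ shows that all matrices cleared by one path have determinants of the same sign. This is the type of obstruction found in \cite{TS25}. The straight path $(\tau I,(1-\tau)I)$ clears exactly the matrices with no eigenvalue in $[0,\infty)$; compare \cite[Theorem~2]{AGS}.
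\end{Example}

Clearly (iii) implies (i). The next two subsections prove the other implications.

\subsection{From dynamics to paths}

Assume (i). All of the games have the same equilibrium strategies and payoff vectors, and hence the same $z^*$. With $\zeta_i=(w_i,z_i-z_i^*)$ and $p_i=Ny_i$, player $i$ therefore has the same linearization in each game:
$$\dot\zeta_i=\mathsf{A}_i\zeta_i+\mathsf{B}_iy_i,\qquad w_i=\mathsf{C}_i\zeta_i.$$
Collect these matrices into block diagonal $\mathsf{A},\mathsf{B},\mathsf{C}$. Then $\mathsf{A}+\mathsf{B}\cM\mathsf{C}$ is a stability matrix for each $\cM\in\mathcal{F}$.

Fix one such $\cM$, and perturb the game by adding a constant vector $Nb_i$ to each $P_i$. By Definition~\ref{def:learn}-b, the continued stationary point $\zeta(b)$ has $w(b)=-\cM^{-1}b$, so all payoff vectors vanish there. Differentiating the stationarity equations at $b=0$ gives $\mathsf{A}_i\nabla_b\zeta_i=0$. Since $\mathsf{C}_i\nabla_b\zeta_i$ has rank $d$,
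\begin{equation}\label{eq:kernel}
\dim\ker\mathsf{A}_i\ge d.
\end{equation}

For real $s\ge0$, define
$$\mathcal{K}_i(s)=\{(\zeta_i,y_i): s\zeta_i=\mathsf{A}_i\zeta_i+\mathsf{B}_iy_i\}.$$
The invertibility of $sI-\mathsf{A}-\mathsf{B}\cM\mathsf{C}$ has two consequences. First, $(sI-\mathsf{A}_i\ \ \mathsf{B}_i)$ has full row rank, so $\mathcal{K}_i(s)$ has dimension $d$ and is continuous in $s$. Second, the map $(\zeta_i,y_i)\mapsto(\mathsf{C}_i\zeta_i,y_i)$ is injective on $\mathcal{K}_i(s)$, since a non-zero element of its kernel would give an eigenvector with eigenvalue $s$. Let $\Lambda_i(s)\subset\R^d\times\R^d$ be the image.

By \eqref{eq:kernel}, $\Lambda_i(0)=\R^d\times\{0\}$. For large $s$, the subspace $\Lambda_i(s)$ is given by $w_i=\mathsf{C}_i(sI-\mathsf{A}_i)^{-1}\mathsf{B}_iy_i$, so it tends to $\{0\}\times\R^d$. Put $\tau=s/(1+s)$. A continuous basis of the orthogonal complements lets us write $\Lambda_i=\{D_i(\tau)w_i=S_i(\tau)y_i\}$ for $\tau\in[0,1]$, and this defines a response path.

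Finally, suppose $(D(\tau)-S(\tau)\cM)w=0$ for some $\cM\in\mathcal{F}$. Then $(w_i,(\cM w)_i)\in\Lambda_i$ for all $i$. If $\tau=1$, this says $w=0$. If $\tau<1$, then $w=\mathsf{C}\zeta$ with $s\zeta=(\mathsf{A}+\mathsf{B}\cM\mathsf{C})\zeta$, and again $w=0$. This proves (ii).

\subsection{From paths to higher-order replicator dynamics}

\begin{Proposition}\label{prop:realize}
Suppose a response path clears every matrix in a non-empty compact set $\mathcal{F}\subset\R^{nd\times nd}$. Then some rule of the form \eqref{eq:RD} learns every completely mixed NE, of any game, for which $\cM W(x^*)\in\mathcal{F}$.
\end{Proposition}

Since $W(\bar x)=I/k$, applying this to the path $(D,kS)$ shows that (ii) implies (iii).

\begin{proof}
The idea is to map the entire right half-plane into a thin neighborhood of the path.

Multiplying on the left by $D(1)^{-1}$, assume $D(1)=I$. By compactness and uniform approximation, we may take $D$ and $S$ to be real polynomials in $\tau$ with the same endpoint values. There is then an $\eta>0$ such that $|\det(D(\tau)-S(\tau)M)|$ is bounded away from zero for $M\in\mathcal{F}$ and all complex $\tau$ within distance $\eta$ of $[0,1]$.

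For $0<\rho<1$, the function $\artanh(\rho\zeta)/\artanh\rho$ has modulus at most $1$ on the disc $|\zeta|\le1$, and its imaginary part is at most $\pi/(4\artanh\rho)$ in absolute value. Take $\rho$ close to $1$, truncate the Taylor series, and renormalize. This gives an odd real polynomial $\chi$ with $\chi(1)=1$ that maps the disc to within distance $\eta$ of $[-1,1]$. Define
$$\tau(s)=\frac12+\frac12\,\chi\!\left(\frac{s-1}{s+1}\right),\qquad \hat S(s)=S(\tau(s)),$$
$$\hat D(s)=D(\tau(s))+\frac{\varepsilon s}{(s+\varepsilon)(s+1)}\left(S(0)-\tau'(0)D'(0)\right).$$
The added scalar factor has modulus at most $\varepsilon$ when $\mathbf{Re}[s]\ge0$. For small $\varepsilon>0$, therefore,
\begin{equation}\label{eq:nozero}
\det(\hat D(s)-\hat S(s)M)\ne0\qquad\text{whenever }\mathbf{Re}[s]\ge0\text{ and }M\in\mathcal{F}.
\end{equation}
By construction, $\hat D(0)=0$, $\hat D'(0)=\hat S(0)$, $\hat D(\infty)=I$, and $\hat S(\infty)=0$. Consequently, the block diagonal rational matrices
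$$Q(s)=\frac{s+1}{s}\hat D(s),\qquad R(s)=\frac{s+1}{s}\left((s+1)\hat S(s)-Q(s)\right)$$
are proper, have no poles in $\mathbf{Re}[s]\ge0$, and satisfy $Q(\infty)=I$. Choose joint realizations
$$Q_i=I+\bar C_i(sI-\bar A_i)^{-1}\bar B_i,\qquad R_i=H_i+\bar C_i(sI-\bar A_i)^{-1}\tilde B_i,$$
where $\bar A_i$ is a stability matrix. In \eqref{eq:RD}, use this $H_i$ and
$$E_i=\bar A_i-\bar B_i\bar C_i,\qquad F_i=\bar B_iH_i-\tilde B_i,\qquad G_i=-\bar C_i.$$

With $e=y-v$, the linearized auxiliary dynamics read $\dot\xi=\bar A\xi+\bar Bu-\tilde Be$ and $u=-\bar C\xi+He$. Suppose $(\omega,v,\xi)$ solves the eigenvalue equation of the linearization for some $s$ with $\mathbf{Re}[s]\ge0$. Then $Q(s)u=R(s)e$ and $e=\frac{s}{s+1}y$. By \eqref{eq:linRD}, $s\omega=y+u$. Multiplying by $Q(s)$ gives
$$(s+1)\hat D(s)\omega=\left(Q(s)+\tfrac{s}{s+1}R(s)\right)y=(s+1)\hat S(s)M\omega.$$
Now \eqref{eq:nozero} forces $\omega=0$, and then $y,v,e,u,\xi$ vanish in turn. Hence the Jacobian is a stability matrix.
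\end{proof}

\section{Learning mixed-strategy NE with a short list of dynamics}\label{sec:upper}

\begin{Theorem}\label{thm:upper}
For $n,k\ge2$ and $\kappa\ge k$, there is a list of at most $\exp\left(Cn\sqrt{k}\log^2(n\kappa)\right)$ higher-order replicator dynamics of the form \eqref{eq:RD} such that every $\kappa$-regular NE of every $n$-player $k$-action game is learned by one of them.
\end{Theorem}

For a $\kappa$-regular NE, the matrix $M=\cM W(x^*)$ lies in the compact set
$$\mathcal{Z}=\{M\in\R^{nd\times nd}:\ \norm{M}\le\kappa^2,\ \norm{M^{-1}}\le\kappa^2\}.$$
It suffices to find the stated number of response paths such that each $M\in\mathcal{Z}$ is cleared by one of them. Indeed, each path clears an open set, a finite open cover of $\mathcal{Z}$ can be shrunk to a compact cover, and Proposition~\ref{prop:realize} applies to each piece.

We will show that a random path is blocked at only about $n\sqrt{k}$ places, and that each of them can be bypassed at the cost of a few bits.

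\subsection{A random path}

A \emph{seed} gives each player two matrices in $\R^{d\times2d}$, denoted $\Omega_i=(X_i\ \ Y_i)$ and $\tilde\Omega_i$, which share their first $d-1$ rows. In a random seed, all $n(d+1)$ distinct rows are independent Gaussian vectors. Let $X$ and $Y$ be block diagonal with blocks $X_i$ and $Y_i$, and set $\theta=\log(40nk^3\kappa^2)$. The \emph{base path} has three parts:
\begin{enumerate}
\item $(\alpha X,\,e^{\theta}Y)$, as $\alpha$ increases from $0$ to $1$.
\item $(X,\,\bdiag{e^{t_1}Y_1,\dots,e^{t_n}Y_n})$, as $t_1$, then $t_2$, and so on, decrease from $\theta$ to $-\theta$.
\item $(X,\,\alpha e^{-\theta}Y)$, as $\alpha$ decreases from $1$ to $0$.
\end{enumerate}
By \eqref{eq:cauchy} in the Appendix, with probability at least $9/10$,
\begin{equation}\label{eq:seednorm}
\norm{X^{-1}Y}\le20nk^3\quad\text{and}\quad\norm{Y^{-1}X}\le20nk^3.
\end{equation}
In that case, a Neumann series shows that $D-SM$ is invertible on parts 1 and 3 for every $M\in\mathcal{Z}$.

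Divide each player's sweep in part 2 into $J$ closed \emph{segments} of length $\eta=2\theta/J$. Fix $M$. On a segment of player $i$, let $\psi=\det(D-SM)$, and let $\tilde\psi$ be the same determinant with $\Omega_i$ replaced by $\tilde\Omega_i$. At any given point, $\psi$ is a non-zero polynomial in the seed, as the choice $X=I$, $Y=0$ shows. It is therefore almost surely non-zero there.

\begin{Claim}\label{claim:cross}
On any segment,
$$\prob{\psi\text{ has a zero}}\le C\eta\sqrt{d},\qquad\prob{\psi\text{ and }\tilde\psi\text{ each have a zero}}\le C(\eta\sqrt{d})^{3/2}.$$
\end{Claim}

\begin{proof}
Condition on the other players' matrices and write $t=t_i$. The equations $X_jw_j=e^{t_j}Y_j(Mw)_j$, $j\ne i$, do not change along the segment. Since $\psi$ is almost surely non-zero at an endpoint, their solution space has dimension $d$, and $w\mapsto(w_i,-e^t(Mw)_i)$ is injective on it. Let $U(t)\subset\R^{2d}$ be the image. Then $\psi(t)=0$ exactly when $\ker\Omega_i\cap U(t)\ne\{0\}$.

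The subspaces $U(t)$ have an orthonormal frame $V(t)$ solving $\dot V=(I-VV\tr)\bdiag{0,I}V$. In particular, $V\tr\dot V=0$ and $\Vert\dot V\Vert\le1$. Let $\Omega_0$ consist of the $d-1$ shared rows, and put $Z(t)=\Omega_0V(t)$. Almost surely, $Z(t)$ has rank $d-1$ for all $t$, because loss of rank has codimension two and $t$ is a single parameter. Let $a(t)$ be a smooth unit null vector of $Z(t)$, and put $\nu=Va$. If $g$ and $\tilde g$ are the two last rows, the zeros of $\psi$ and $\tilde\psi$ are those of $g\tr\nu(t)$ and $\tilde g\tr\nu(t)$.

Given $\Omega_0$, the two events are thus independent. By fact (G5) of the Appendix, their common conditional probability $\pi_0$ is at most $\min(1,\int\norm{\dot\nu}dt)$. Differentiating $Za=0$ gives
$$\dot\nu=\dot Va-VZ^{+}\Omega_0\dot Va,$$
where $Z^+$ is the pseudoinverse. For fixed $t$, the matrix $\Omega_0\dot V$ is independent of $Z$, because $V\tr\dot V=0$. By (G4), $\norm{\dot\nu}$ is stochastically dominated by $1+\chi_{d-1}/\chi_2$ for independent chi variables, with the second term absent if $d=1$. Since $\E\chi_2^{-3/2}<\infty$, we get $\E\norm{\dot\nu}^{3/2}\le Cd^{3/4}$. Minkowski's inequality yields $\E\pi_0^{3/2}\le C(\eta\sqrt d)^{3/2}$. The two bounds follow from $\E\pi_0\le(\E\pi_0^{3/2})^{2/3}$ and $\E\pi_0^2\le\E\pi_0^{3/2}$.
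\end{proof}

Put $m=n\theta\sqrt d$. Call a segment \emph{blocked} if $\psi$ has a zero on it. The expected number of blocked segments is at most $Cm$. The expected number on which $\tilde\psi$ also has a zero is at most $Cm^{3/2}J^{-1/2}$. Take $J=\lceil C_1m^3\rceil$ for a large absolute constant $C_1$. Call a seed \emph{good for $M$} if \eqref{eq:seednorm} holds and:
\begin{itemize}
\item $\psi$ is non-zero at all segment endpoints;
\item at most $C_1m$ segments are blocked;
\item $\tilde\psi$ has no zero on any blocked segment.
\end{itemize}
By Markov's inequality, a random seed is good for any given $M\in\mathcal{Z}$ with probability at least $1/2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{Claim}\label{claim:detour}
Each seed has an associated collection of at most $(4nJ+1)^{C_1m}$ response paths such that, if the seed is good for $M\in\mathcal{Z}$, one of these paths clears $M$.
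\end{Claim}

\begin{proof}
Follow the base path, with the following detour at each blocked segment. Suppose the segment belongs to player $i$. The determinant is linear in the last row of $\Omega_i$. At the start of the segment, move this row along a straight line to $\pm\tilde g$. Choose the sign so that the determinant has the same sign at both ends of the move, and hence throughout it. Next, traverse the segment, on which $\tilde\psi\ne0$. At its end, move the row in the same way to $\pm g$. A change in the sign of $g$ does not affect where later determinants vanish.

The resulting path clears $M$. Given the seed, it is determined by a choice of at most $C_1m$ of the $nJ$ segments and two signs for each.
\end{proof}

It remains to see that few seeds are needed. Along each sweep, $\psi$ and $\tilde\psi$ are polynomials of degree at most $d$ in $e^{t_i}$. By Gaussian elimination, interpolation, and Sturm's theorem, the three conditions listed above can be tested with a number of arithmetic operations and comparisons polynomial in $n$, $d$, and $J$. Condition \eqref{eq:seednorm} does not involve $M$. By Appendix~\ref{app:VC}, the sets of good seeds, indexed by $M\in\mathcal{Z}$, have polynomial VC dimension. Hence there is a set of polynomially many seeds that contains a good seed for every $M\in\mathcal{Z}$.

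By Claim~\ref{claim:detour}, the logarithm of the total number of paths is at most $Cm\log m\le Cn\sqrt{k}\log^2(n\kappa)$. This proves Theorem~\ref{thm:upper}.

\section{Quantitative non-universality of learning dynamics}\label{sec:lower}

\subsection{Random games and the lower bound}

A random $d\times d$ matrix is \emph{spherical} if it has the law of $Y^{-1}X$ for independent Gaussian matrices $X$ and $Y$. Equivalently, its graph $\ker(X\ \ {-Y})$ is a uniformly random $d$-dimensional subspace of $\R^{2d}$. Write $\Gamma(A,B)$ for the two-player game $\Gamma(\cM)$ with $\cM_{12}=A$ and $\cM_{21}=B$.

\begin{Theorem}\label{thm:random}
Let $A$ and $B$ be independent and spherical, and let $k$ exceed an absolute constant. Every learning rule, of any order, satisfies\footnote{The proof bounds the probability of an open set containing the event, so measurability plays no role.}
$$\prob{\text{the rule learns }\bar x\text{ in }\Gamma(A,B)}\le\exp\left(-c\sqrt{k}/\log^7k\right).$$
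The same bound holds for each fixed non-singular $A$. Conversely, for some rule of the form \eqref{eq:RD}, the probability over $A$ and $B$ is at least $\exp(-C\sqrt{k}\log^2k)$.
\end{Theorem}

In comparison, the sign obstruction of Example~\ref{ex:paths} gives only the bound $1/2$.

\begin{Theorem}\label{thm:lower}
For $n,k\ge2$ and $\kappa\ge k^4$, we have $\log\mathcal{L}(n,k,\kappa)\ge cn\sqrt{k}/\log^7k$.
\end{Theorem}

The proof uses only games of the form $\Gamma(\cM)$, so the theorem is also a statement about memory. Suppose fixed dynamics \eqref{eq:rule} learn all $\kappa$-regular NE, with a rest value $z^*$ that may depend on the whole game. Each value of $z^*$ defines a rule. There must therefore be $\exp(cn\sqrt{k}/\log^7k)$ different rest values over the same strategies and payoff vectors. In other words, the auxiliary states must retain that much information about the game even at equilibrium.

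\subsection{Reformulation as avoidance of a random subspace}

Both theorems rest on the following estimate.

\begin{Proposition}\label{prop:avoid}
Let $\Lambda(\tau)$, $\tau\in[0,1]$, be a continuous path of $d$-dimensional subspaces of $\R^{2d}$ with $\Lambda(0)\perp\Lambda(1)$, and let $\Omega$ be a $d\times2d$ Gaussian matrix. If $d$ exceeds an absolute constant, then
$$\prob{\ker\Omega\cap\Lambda(\tau)=\{0\}\text{ for all }\tau}\le\exp\left(-c\sqrt d/\log^7d\right).$$
\end{Proposition}

To apply it, consider players $1,\dots,j$ arranged in a cycle. For $i<j$, the reduced payoff is $y_i=\cM_{i,i+1}w_{i+1}$ with a fixed non-singular block. The last player has $y_j=Bw_1$.

\begin{Claim}\label{claim:cycle}
Fix a response path for these players. If $d$ is large and $B$ is spherical, the path clears the resulting Jacobian with probability at most $\exp(-c\sqrt d/\log^7d)$.
\end{Claim}

\begin{proof}
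We may assume that the path clears the Jacobian for some value $B_0$. Treat $y_j$ as a free variable. Then $D_i(\tau)w_i=S_i(\tau)y_i$, $i\le j$, is a system of $jd$ equations in the $(j+1)d$ unknowns $(w,y_j)$. Adding the $d$ equations $y_j=B_0w_1$ leaves only the zero solution. Therefore, the solution space has dimension $d$, is continuous in $\tau$, and projects injectively to the coordinates $(w_1,y_j)$. Let $\Lambda(\tau)$ be its projection.

Since $S(0)$ and $D(1)$ are invertible, $\Lambda(0)=\R^d\times\{0\}$ and $\Lambda(1)=\{0\}\times\R^d$. If the Jacobian for $B$ is cleared, the graph of $B$ meets every $\Lambda(\tau)$ only at zero. Now apply Proposition~\ref{prop:avoid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Theorem~\ref{thm:criterion}, one response path clears the Jacobians of all games $\Gamma(A,B)$ that a given rule learns. Claim~\ref{claim:cycle} gives the upper bound for each $A$. For the converse, \eqref{eq:cauchy} shows that $\bar x$ is $k^4$-regular with probability at least $1-4/k$. Some member of the list in Theorem~\ref{thm:upper} therefore succeeds with the stated probability.
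\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Divide the players into $\ell=\lfloor n/2\rfloor$ cycles of length two, except for one of length three if $n$ is odd. Let the fixed blocks be identity matrices, and call the free blocks $B_1,\dots,B_\ell$. By Theorem~\ref{thm:criterion}, the Jacobians of the games learned by one rule are cleared by one response path. The determinant $\det(D-S\cM)$ is a product with one factor for each cycle.

Let $k$ be large, and let the $B_j$ be independent and spherical. By Claim~\ref{claim:cycle}, each rule succeeds with probability at most $\exp(-c\ell\sqrt d/\log^7d)$. By \eqref{eq:cauchy}, the NE is $\kappa$-regular with probability at least $(1-2/k)^\ell\ge2^{-\ell}$. Hence
$$\mathcal{L}(n,k,\kappa)\ge2^{-\ell}\exp\left(c\ell\sqrt d/\log^7d\right),$$
which proves the theorem when $k$ exceeds an absolute constant.

For the remaining $k$, take $B_j=\diag{\pm1,1,\dots,1}$. Applying Example~\ref{ex:paths} to each cycle shows that no rule learns two of these $2^\ell$ games. So $\mathcal{L}\ge2^\ell$, which suffices after decreasing $c$.
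\end{proof}

We now turn to Proposition~\ref{prop:avoid}, using notation independent of the games. The plan is to select about $\sqrt d$ subspaces on the path and to intersect them with the hyperplanes defined by the rows of $\Omega$. As the dimension falls, the subspaces become nearly orthogonal. The last row then has to produce about $\sqrt d$ weakly dependent signs that all agree. The difficulty is that, in low dimension, an individual pair of subspaces may fail to separate with probability much larger than the bound we seek. We will discard such pairs and show that many simultaneous failures are very unlikely.

\subsection{The effect of one row}

For two $r$-dimensional subspaces $V,V'$ with orthogonal projections $\Pi,\Pi'$, define
$$T=\trace(\Pi\Pi')=\norm{\Pi\Pi'}_F^2,\qquad \delta=r-T=\tfrac12\norm{\Pi-\Pi'}_F^2,$$
$$q=\frac{T}{r},\qquad \varrho=\frac{T}{r\delta}=\frac1r\cdot\frac{q}{1-q}.$$
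We call $q$ the \emph{overlap}. The next two claims show that random intersections barely increase $\varrho$, so that the overlap must fall with the dimension.

\begin{Claim}\label{claim:row}
Let $g$ be Gaussian, and let $q_+$ be the overlap of $V\cap g^\perp$ and $V'\cap g^\perp$. For large $r$,
$$|q_+-q|\le\frac{3}{r-1}\quad\text{almost surely},\qquad \E q_+\le q-\left(1-Cr^{-1/2}\right)\frac{q(1-q)}{r}.$$
\end{Claim}

\begin{proof}
Put $v=\Pi g$ and $u=v/\norm{v}$, and define $v'$ and $u'$ likewise. The new projections are $\Pi-uu\tr$ and $\Pi'-u'(u')\tr$. Hence
$$(r-1)q_+=T-\norm{\Pi'u}^2-\norm{\Pi u'}^2+\langle u,u'\rangle^2.$$
This gives the first bound. Since $u$ and $u'$ are uniform on the unit spheres of $V$ and $V'$, each subtracted term has mean $q$. It remains to prove
\begin{equation}\label{eq:uu}
\E\langle u,u'\rangle^2\le q^2+Cr^{-1/2}q(1-q).
\end{equation}
Let $\omega=r^2/(\norm{v}^2\norm{v'}^2)$. By (G3), $\norm{\omega-1}_{L^2}\le Cr^{-1/2}$. Together with Cauchy--Schwarz and the moment bounds in (G3), this gives, for any matrix $A$,
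\begin{equation}\label{eq:quad}
\E\left[\omega\,(g\tr Ag)^2\right]\le\left(1+Cr^{-1/2}\right)\left((\trace A)^2+2\norm{A}_F^2\right).
\end{equation}

If $q\le1/2$, write $\langle u,u'\rangle^2=\omega\,(g\tr\Pi\Pi'g)^2/r^2$. By \eqref{eq:quad}, its mean is at most $(1+Cr^{-1/2})(q^2+2q/r)$, which implies \eqref{eq:uu}.

If $q>1/2$, put $e=v-v'$. The pairs $(v,v')$ and $(v,e)$ have the same Gram determinant, so
$$1-\langle u,u'\rangle^2=\frac{\norm{e}^2}{\norm{v'}^2}-\frac{\omega\,\langle v,e\rangle^2}{r^2}.$$
The non-negative quadratic form $\norm{e}^2$ has mean $2\delta$ and $L^2$ norm at most $2\sqrt3\,\delta$. By (G3), the first term has mean at least $2(1-q)(1-Cr^{-1/2})$. Also, $\langle v,e\rangle=g\tr\Pi(I-\Pi')g$, and both the trace and the squared Frobenius norm of $\Pi(I-\Pi')$ equal $\delta$. By \eqref{eq:quad}, the second term has mean at most $(1-q)^2+Cr^{-1/2}(1-q)$. Since $2(1-q)-(1-q)^2=1-q^2$, we again obtain \eqref{eq:uu}.
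\end{proof}

\subsection{The effect of a batch of rows}

The next claim controls failure through a Lipschitz function. This will allow us to treat many pairs at once.

\begin{Claim}\label{claim:batch}
Let $\epsilon>0$ be smaller than an absolute constant. Suppose $r\ge\epsilon^{-6}$ and $\delta\ge1$, and put $h=\lfloor\epsilon r\rfloor$. There is a function $\phi\ge0$ on $h\times2d$ matrices such that:
\begin{itemize}
\item[a.] $|\phi(\Xi)-\phi(\tilde\Xi)|^2\le\Vert(\Xi-\tilde\Xi)\Pi\Vert_F^2+\Vert(\Xi-\tilde\Xi)\Pi'\Vert_F^2$.
\item[b.] $\E\phi(\Xi)\le\frac12\epsilon^2\sqrt r$ for Gaussian $\Xi$.
\item[c.] If $\phi(\Xi)<\epsilon^2\sqrt r$, then $V\cap\ker\Xi$ and $V'\cap\ker\Xi$ have dimension $r-h$, and they satisfy $\varrho_{\rm new}\le(1+C\epsilon^2)\varrho$.
\end{itemize}
\end{Claim}

\begin{proof}
\emph{Step 1: Favorable batches.} Reveal the rows of a Gaussian $\Xi$ one at a time, and let $q_j$ be the overlap after $j$ rows. Claim~\ref{claim:row} gives $|q_j-q|\le6\epsilon$ and, conditionally on the first $j$ rows,
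$$\E q_{j+1}\le q_j-(1-C\epsilon)\,q_j(1-q_j)/r.$$
If $q\le1/2$, use $1-q_j\ge(1-12\epsilon)(1-q)$. If $q>1/2$, use $q_j\ge(1-12\epsilon)q$. The recursion becomes linear and yields, respectively,
$$\E q_h\le q\left(1-(1-C\epsilon)\frac{1-q}{r}\right)^h\quad\text{or}\quad\E(1-q_h)\ge(1-q)\left(1+(1-C\epsilon)\frac qr\right)^h.$$
In both cases, $\E q_h\le q-(\epsilon-C_2\epsilon^2)q(1-q)$ for an absolute constant $C_2$. Put
$$\beta=\epsilon-(C_2+1)\epsilon^2,\qquad\bar q=q-\beta q(1-q).$$
Markov's inequality gives $\prob{q_h\le\bar q}\ge\epsilon^2(1-q)\ge\epsilon^2/r$; this is trivial if $q=0$. Moreover,
\begin{equation}\label{eq:odds}
\frac{\bar q}{1-\bar q}=\frac{q}{1-q}\left(1-\frac{\beta}{1+\beta q}\right)\le\frac{q}{1-q}\left(1-\epsilon+C\epsilon^2\right).
\end{equation}
Call $\Xi_0$ \emph{favorable} if the $h^{\rm th}$ singular values of $\Xi_0\Pi$ and $\Xi_0\Pi'$ are at least $\sqrt r/2$ and the resulting overlap is at most $\bar q$. By (G2) and $\epsilon^2\ge r^{-1/3}$, a Gaussian matrix is favorable with probability at least $\epsilon^2/r-2e^{-r/32}\ge r^{-2}$.

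\emph{Step 2: The function $\phi$.} Define
$$\phi(\Xi)=\inf_{\Xi_0\text{ favorable}}\left(\norm{(\Xi-\Xi_0)\Pi}_F^2+\norm{(\Xi-\Xi_0)\Pi'}_F^2\right)^{1/2}.$$
Property (a) is the triangle inequality. In particular, $\phi$ is $\sqrt2$-Lipschitz, so (G1) gives
$$r^{-2}\le\prob{\phi=0}\le\exp\left(-(\E\phi)^2/4\right).$$
Thus $\E\phi\le\sqrt{8\log r}\le\frac12r^{1/6}\le\frac12\epsilon^2\sqrt r$, which is (b).

\emph{Step 3: Perturbation.} Suppose $\phi(\Xi)<\epsilon^2\sqrt r$, and choose a favorable $\Xi_0$ within that distance. Then $\Xi\Pi$ and $\Xi\Pi'$ have rank $h$. Let $Q$ and $Q_0$ be the projections onto $V\cap\ker\Xi$ and $V\cap\ker\Xi_0$, and define $Q'$ and $Q_0'$ likewise. Since $(\Pi-Q_0)Q=(\Xi_0\Pi)^+(\Xi_0-\Xi)Q$,
$$\norm{Q-Q_0}_F=\sqrt2\,\norm{(\Pi-Q_0)Q}_F\le3\epsilon^2.$$
The same bound holds for $Q'-Q_0'$. Put $\bar T=(r-h)\bar q$ and $\bar\delta=(r-h)(1-\bar q)$, so that $\bar T\ge T/2$ and $\bar\delta\ge1/2$. The identity
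$$QQ'-Q_0Q_0'=(Q-Q_0)\Pi\Pi'Q'+Q_0\Pi\Pi'(Q'-Q_0')$$
and the bound $\norm{\Pi\Pi'}\le\sqrt T$ give
$$\sqrt{T_{\rm new}}\le\sqrt{\bar T}+6\epsilon^2\sqrt T\le(1+9\epsilon^2)\sqrt{\bar T}.$$
By the triangle inequality,
$$\sqrt{2\delta_{\rm new}}=\norm{Q-Q'}_F\ge\sqrt{2\bar\delta}-6\epsilon^2\ge(1-6\epsilon^2)\sqrt{2\bar\delta}.$$
Combining these with \eqref{eq:odds}, we get $T_{\rm new}/\delta_{\rm new}\le(1-\epsilon+C\epsilon^2)T/\delta$. Dividing by $r-h\ge(1-\epsilon)r$ proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avoid}}

\emph{Step 1: Selecting subspaces.} Let $\lambda=\log d$ and $K=\lfloor\sqrt d/\lambda^7\rfloor$. Write $\Pi(\tau)$ for the projection onto $\Lambda(\tau)$. The function $\trace(\Pi(\tau)\Pi(0))$ passes continuously from $d$ to $0$. For $a=1,\dots,K$, choose $\tau_a$ where it equals $ad/K$. Let subscripts $ab$ refer to the pair $\Lambda(\tau_a),\Lambda(\tau_b)$. By Cauchy--Schwarz,
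$$\frac{|a-b|d}{K}=\left|\trace\left[(\Pi(\tau_a)-\Pi(\tau_b))\left(\Pi(0)-\tfrac12I\right)\right]\right|\le\sqrt{2\delta_{ab}}\,\sqrt{d/2}.$$
Hence, initially, $\varrho_{ab}\le1/\delta_{ab}\le\lambda^{-14}(a-b)^{-2}$ for $a\ne b$.

\emph{Step 2: Revealing the rows.} We reveal $\Omega$ in batches. When $r$ rows remain hidden, let $\Pi_a$ be the projection onto the intersection of $\Lambda(\tau_a)$ with the kernel of the revealed rows. It has rank $r$ almost surely. We maintain a set of \emph{active} indices, initially all of them, such that distinct active indices satisfy
\begin{equation}\label{eq:invariant}
\varrho_{ab}\le C\lambda^{-14}(a-b)^{-2}.
\end{equation}
This bound implies $\delta_{ab}=r/(1+r\varrho_{ab})\ge1$ when $r\ge2$. It also implies
$$\norm{\Pi_a\Pi_b}\le\sqrt{T_{ab}}\le r\sqrt{\varrho_{ab}}\le\frac{Cr}{\lambda^7|a-b|}.$$
The norm of $\sum_a\Pi_a$ equals that of the block matrix $(\Pi_a\Pi_b)_{a,b}$, which is at most its largest row sum of block norms. Therefore,
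\begin{equation}\label{eq:frame}
\Big\Vert\sum_{a\text{ active}}\Pi_a\Big\Vert\le1+Cr\lambda^{-6}.
\end{equation}

While $r\ge\lambda^6$, reveal the next $\lfloor r/\lambda\rfloor$ rows, denoted $\Xi$. For each active pair, let $\phi_{ab}$ be the function from Claim~\ref{claim:batch} with $\epsilon=1/\lambda$. Say that the pair \emph{fails} if $\phi_{ab}(\Xi)\ge\lambda^{-2}\sqrt r$. Choose a largest family of disjoint failing pairs, and deactivate all indices in it.

No pair that remains active has failed, so its value of $\varrho$ has grown by a factor of at most $1+C\lambda^{-2}$. Each batch multiplies $r$ by at most $1-1/(2\lambda)$, so there are at most $2\lambda^2$ batches. The accumulated factor is thus bounded by an absolute constant, which establishes \eqref{eq:invariant} by induction.

\emph{Step 3: Few indices are deactivated.} Condition on the earlier batches and fix $m$ disjoint active pairs. Let $\Phi$ be the sum of their functions $\phi_{ab}$. By Claim~\ref{claim:batch}-a, Cauchy--Schwarz, and \eqref{eq:frame},
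$$|\Phi(\Xi)-\Phi(\tilde\Xi)|^2\le m\sum_{a\text{ active}}\Vert(\Xi-\tilde\Xi)\Pi_a\Vert_F^2\le Cmr\lambda^{-6}\,\Vert\Xi-\tilde\Xi\Vert_F^2.$$
If all $m$ pairs fail, then $\Phi$ exceeds its mean by at least $\frac12m\lambda^{-2}\sqrt r$, by Claim~\ref{claim:batch}-b. By (G1), this has probability at most $\exp(-c\lambda^2m)$.

There are at most $K^{2m}\le d^m$ choices of the pairs. If $m_j$ is the number of pairs removed in batch $j$, it follows for large $d$ that, conditionally on the past,
$$\prob{m_j\ge m}\le d^{-2m}\quad\text{for all }m\ge1,\qquad\text{and so}\qquad\E e^{m_j}\le1+1/d.$$
There are fewer than $d$ batches, so $\E\exp(\sum_jm_j)\le e$. With probability at least $1-e^{1-K/4}$, at least $K/2$ indices are therefore active when the batches stop.

\emph{Step 4: The last row.} At that point $r<\lambda^6$, so the right side of \eqref{eq:frame} is an absolute constant. Reveal all remaining rows except the last one, $g$. Each subspace shrinks to a line, spanned by a unit vector $\nu_a$. Since $\nu_a\nu_a\tr\preceq\Pi_a$,
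\begin{equation}\label{eq:lines}
\Big\Vert\sum_{a\text{ active}}\nu_a\nu_a\tr\Big\Vert\le C.
\end{equation}
Let the columns of $U(\tau)$ be a continuous basis of $\Lambda(\tau)$. As a linear function of $g$, the determinant $\det(\Omega U(\tau_a))$ is a non-zero multiple of $g\tr\nu_a$. Choose the sign of $\nu_a$, using only the revealed rows, to make this multiple positive. On the event in the proposition, $\det(\Omega U(\tau))$ never vanishes, so all of the numbers $g\tr\nu_a$ have the same sign.

Suppose $K'\ge K/2$ indices are active. The function
$$\Psi(g)=\sum_{a\text{ active}}\max(0,g\tr\nu_a)$$
has mean $K'/\sqrt{2\pi}$, and by \eqref{eq:lines} it is $\sqrt{CK'}$-Lipschitz. If all signs agree, then $\Psi(g)=0$ or $\Psi(-g)=0$. By (G1), this has probability at most $2e^{-cK}$.

In total, the probability in the proposition is at most $e^{1-K/4}+2e^{-cK}$. This proves Proposition~\ref{prop:avoid}, and with it Theorems~\ref{thm:random} and~\ref{thm:lower}.

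\section{Conclusion}

We determined, up to logarithmic factors, how much higher-order learning must know about a game. About $\sqrt{k}$ bits per player suffice to select replicator dynamics that learn any given polynomially conditioned completely mixed NE. Nonlinearity, heterogeneity, and additional auxiliary states cannot reduce this amount by more than logarithmic factors. Non-universality is also typical: in the spherical model, every rule fails on all but a stretched-exponentially small fraction of large games.

Several questions remain. We have not bounded the order, convergence rate, or region of attraction of the constructed dynamics, and their auxiliary states may be internally unstable. Our probability estimate uses the symmetry of the spherical model, and we have not proved its analogue for independent Gaussian payoffs. The bounds \eqref{eq:main} do not depend on a choice of model. Finally, the lower bound concerns payoff-based rules. It would be interesting to know how much advice three or more players need when each can also read its own utility function, as in \cite{HMC}.

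\appendix
\section{Background material}

\subsection{Gaussian estimates}

Let $g$ be a Gaussian vector, and let $\chi_r$ denote the length of a Gaussian vector in $\R^r$.
\begin{itemize}
\item[(G1)] If $f$ is $L$-Lipschitz, then each of the events $f(g)\ge\E f+t$ and $f(g)\le\E f-t$ has probability at most $\exp(-t^2/(2L^2))$ \cite{Led}.
\item[(G2)] For $h\le r$, the smallest singular value of an $h\times r$ Gaussian matrix is below $\sqrt r-\sqrt h-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS}.
\item[(G3)] The quadratic form $g\tr Ag$ has mean $\trace A$ and variance at most $2\norm{A}_F^2$. By hypercontractivity \cite{Jan}, its $L^4$ norm is at most three times its $L^2$ norm. The negative moments of the chi-squared law give $\norm{r/\chi_r^2-1}_{L^4}\le Cr^{-1/2}$ for $r\ge10$.
\item[(G4)] If $Z$ is an $h\times r$ Gaussian matrix with $h\le r$, and $e$ is a fixed unit vector, then $1/\norm{Z^+e}$ has the law of $\chi_{r-h+1}$. Indeed, for a coordinate vector $e$, it is the distance from one row of $Z$ to the span of the others.
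\item[(G5)] If $\nu(t)$ is a continuously differentiable curve of length $L$ on the unit sphere, then $g\tr\nu(t)$ has a zero with probability at most $L/\pi$. This follows from Crofton's formula, whose use for counting real zeros is developed in \cite{EK}.
\end{itemize}
By (G4) with $h=r$, each entry of a spherical matrix $B$ is a standard Cauchy variable. The inverse of $B$ is also spherical. Since $\norm{B}\le d\max_{a,b}|B_{ab}|$, a union bound gives
\begin{equation}\label{eq:cauchy}
\prob{\norm{B}>t}=\prob{\norm{B^{-1}}>t}\le d^3/t.
\end{equation}

\subsection{Small hitting sets}\label{app:VC}

Consider a family of subsets of a Euclidean space, indexed by $p$ real parameters. Suppose membership of a point can be decided from the point and the parameters using at most $t$ arithmetic operations and comparisons on real numbers. Then the family has VC dimension at most $Cpt$ \cite{GJ}. Intersecting all members with one fixed set does not increase the VC dimension.

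If a semialgebraic family has VC dimension $D\ge1$, then for any probability measure there is a set of at most $CD$ points that meets every member of measure at least $1/2$. This is the $\epsilon$-net theorem \cite{HW,BEHW}.

\end{document}
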